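\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{Instance-Optimal Individual Sample Mutual Information Bounds on Generalization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiscale strengthening of the individual sample mutual information (ISMI) bound of Bu, Zou and Veeravalli is derived, together with a converse for every learning problem. The main term of the bound is an explicit entropy integral. Like the ISMI bound, it depends only on the loss, the data distribution, the distribution of the output, and the information that the output carries about each training sample. For every choice of these ingredients, a learning algorithm is constructed that attains the integral up to a universal constant. Both results require only an integrable loss. For bounded losses, they determine the worst-case generalization error up to constant factors and an additive term that is linear in the information, and this term is shown to be unavoidable in the bound. The new bound never exceeds a constant multiple of the ISMI bound. On a classification problem, it improves on the ISMI bound, on uniform convergence and on the sub-Gaussian rate-distortion bound by a power of the sample size.
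\end{abstract}

\section{Introduction}

A learning algorithm whose output reveals little about its training data cannot overfit by much. This principle was made quantitative in \cite{russo,xu}, and Bu, Zou and Veeravalli \cite{bzv} showed that it suffices to measure the information one sample at a time. In this paper, we ask how much overfitting given amounts of such information actually permit on a given learning problem.

Let the instance space $\mathcal Z$ and the hypothesis space $\mathcal W$ be standard Borel spaces, and let $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ be a measurable loss. A learning algorithm is a kernel $P_{W|S}$ applied to a dataset $S=(Z_1,\dots,Z_n)$ of i.i.d.\ samples from $\mu$. With the population risk $L_\mu(w)\triangleq\E_{Z\sim\mu}[\ell(w,Z)]$ and the empirical risk $L_S(w)\triangleq\frac1n\sum_i\ell(w,Z_i)$, its generalization error is
\begin{equation}
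\gen(\mu,P_{W|S})\triangleq\E[L_\mu(W)-L_S(W)].
\end{equation}
We write $\nu$ for the distribution of $W$, and set $Q\triangleq\nu\otimes\mu$, $P_i\triangleq P_{W,Z_i}$ and $I_i\triangleq I(W;Z_i)$. Our only standing assumption is that $\ell$ is integrable under $Q$ and under each $P_i$.

\subsection*{Main Contributions and Related Works}

Our starting point is the individual sample mutual information (ISMI) bound.

\begin{lemma}[{\cite[Theorem 2]{bzv}}]\label{lem:ismi}
Let $\psi_\pm$ be convex on $[0,b_\pm)$ with $\psi_\pm(0)=\psi_\pm'(0)=0$, and suppose that $\log\E_Q[e^{\pm\lambda(\ell-\E_Q\ell)}]\le\psi_\pm(\lambda)$ on this interval. Then
\begin{equation}\label{eq:ismi}
\pm\gen(\mu,P_{W|S})\le\frac1n\sum_{i=1}^n\psi_\mp^{*-1}(I_i),
\qquad\text{where}\quad
\psi_\pm^{*-1}(y)=\inf_{0<\lambda<b_\pm}\frac{y+\psi_\pm(\lambda)}{\lambda}.
\end{equation}
\end{lemma}

This bound has two sources of slack. It summarizes the triple $(\ell,\mu,\nu)$ by one cumulant generating function (CGF), and so ignores which hypotheses resemble each other. It also treats each pair $(W,Z_i)$ in isolation, although a coarse feature of $W$ cannot be strongly correlated with many independent samples at once.

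We replace the right side of \eqref{eq:ismi} by an integral $\Gamma(I_1,\dots,I_n)$, defined in \eqref{eq:gamma}, which is computed from the same triple. To describe the result, let $\gen^*(\bm\eps)$ be the supremum of the generalization error over all algorithms with output distribution $\nu$ and $I_i\le\eps_i$ for every $i$. This is the best possible bound in terms of $(\ell,\mu,\nu)$ and the budgets $\bm\eps=(\eps_1,\dots,\eps_n)$. Theorems \ref{thm:upper} and \ref{thm:lower} imply that, for \emph{every} loss with values in $[0,1]$ and all $\mu$, $\nu$, $n$ and $\bm\eps$,
\begin{equation}\label{eq:headline}
\frac{1}{151}\,\Gamma(\bm\eps)\;\le\;\gen^*(\bm\eps)\;\le\;10\,\Gamma(\bm\eps)+\frac6n\sum_{i=1}^n\eps_i .
\end{equation}
The last term is linear in the budgets, whereas \eqref{eq:ismi} typically scales as their square roots. Both theorems hold for unbounded losses, where only this last term changes.

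The ISMI bound has been refined in two main directions. The first improves the decoupling of a single pair, through fast-rate conditions \cite{wu}, optimal comparators \cite{hg}, conditioning on a supersample \cite{sz,icimi}, or other divergences, including the Hellinger distance \cite{wm}. The second is chaining. Asadi, Abbe and Verd\'u \cite{aav} combined it with mutual information, and Zhou, Tian and Liu \cite{ztl} introduced stochastic chains, including an individual sample version. Liu \cite[Theorem 2]{liu1} obtained, for processes with sub-Gaussian increments, a rate-distortion integral truncated at the full mutual information, and proved in \cite{liu2} that it is sharp for Gaussian processes. This is the closest earlier generalization bound. It need not be sharp for empirical processes, and in Section \ref{sec:class} it loses a power of $n$. To our knowledge, no earlier bound under individual sample budgets has a converse for every learning problem.

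Our converse builds on the proof by Liu and Zadik \cite{lz} of the Bernoulli theorem of Bednorz and Lata{\l}a \cite{bl}. They characterize the largest correlation between a random vector of prescribed distribution and a vector of random signs, with no information constraint. The Cauchy channel and the absolute-deviation potential in Section \ref{sec:cauchy} are their ideas, and they also use the capped quadratic distortion, which goes back to Talagrand (see \cite{tal}). To enforce a separate budget for each sample, we work with a soft, mismatched version of their potential that has a separate noise level in each coordinate. The form of our entropy, and its use as a lower bound on mutual information, come from Haussler and Opper \cite{ho}. Our upper bound uses a stochastic chain, as in \cite{ztl}, with clipped links and a depth that depends on the sample.

Section \ref{sec:pre} defines $\Gamma$. Section \ref{sec:upper} proves the upper bound, and Section \ref{sec:lower} proves the converse. Section \ref{sec:ex} gives examples. Some calculations are deferred to the Appendices.

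\section{Preliminaries}\label{sec:pre}

Logarithms are natural. We write $y_+=\max\{y,0\}$, and $[y]_b=\max\{-b,\min\{y,b\}\}$ for $y$ clipped at level $b$. We make repeated use of the variational formula
\begin{equation}\label{eq:dv}
\log\E_{P'}[e^{g}]=\sup_{P}\big\{\E_P[g]-D(P\|P')\big\},
\end{equation}
in which the supremum is attained when $g$ is bounded.

Let $\Delta_w(z,z')\triangleq\ell(w,z')-\ell(w,z)$. Let $Z,Z'\sim\mu$ and $W'\sim\nu$ be independent of each other and of $(S,W)$, and set $G_i\triangleq\Delta_W(Z_i,Z')$. Then $\gen(\mu,P_{W|S})=\frac1n\sum_i\E[G_i]$.

\begin{definition}
For $t>0$ and $m\ge0$, the distortion and the entropy at scale $t$ are
\begin{align}
d_t(w,w')&\triangleq\E\min\Big\{1,\frac{(\Delta_w(Z,Z')-\Delta_{w'}(Z,Z'))^2}{t^2}\Big\},\\
H_m(t)&\triangleq-\int\log\Big(\int e^{-m\,d_t(w,w')}\,\nu(dw')\Big)\nu(dw).\label{eq:H}
\end{align}
For $\bm\eps\in[0,\infty]^n$, define
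\begin{equation}\label{eq:gamma}
\Gamma(\bm\eps)\triangleq\frac1n\int_0^\infty F_{\bm\eps}(t)\,dt,
\qquad
F_{\bm\eps}(t)\triangleq\min_{A\subseteq\{1,\dots,n\}}\Big\{H_{|A|}(t)+\sum_{i\notin A}\eps_i\Big\}.
\end{equation}
\end{definition}

Thus, at each scale, the samples in $A$ share one entropy term, and every other sample is charged its own budget. The function $\Gamma$ is nondecreasing in each $\eps_i$. It does not change when $\ell$ is negated, or when an integrable function of $w$ alone or of $z$ alone is added to $\ell$. Since $H_m(t)$ is concave in $m$ and $H_0=0$, equal budgets give
\begin{equation}\label{eq:equal}
\Gamma(\eps,\dots,\eps)=\int_0^\infty\min\Big\{\eps,\frac{H_n(t)}n\Big\}dt .
\end{equation}

By \eqref{eq:dv}, the entropy has the rate-distortion form
\begin{equation}\label{eq:rd}
H_m(t)=\min_{K}\big\{\E[D(K(\cdot|W)\|\nu)]+m\,\E[d_t(W,V)]\big\},\qquad V\sim K(\cdot|W),
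\end{equation}
where $K$ ranges over kernels from $\mathcal W$ to itself. The first term is at least $I(W;V)$. The choice $K=\nu$ gives $F_{\bm\eps}(t)\le\sum_i\min\{\eps_i,\E[d_t(W,W')]\}$. Integrating this, with $\Theta\triangleq\Delta_W(Z,Z')-\Delta_{W'}(Z,Z')$, we get
\begin{equation}\label{eq:simple}
\Gamma(\bm\eps)\le2\,\E|\Theta|<\infty,
\qquad
\Gamma(\bm\eps)\le\frac2n\sum_{i=1}^n\sqrt{\eps_i\,\E[\Theta^2]} .
\end{equation}

\begin{definition}
Let $p_i$ and $q$ be densities of $P_i$ and $Q$ with respect to a common measure. Define
\begin{equation}
\kappa_i\triangleq\int(\sqrt{p_i}-\sqrt q)^2,\qquad
\delta_i\triangleq\int(p_i-2q)_+,\qquad
T_i^\pm\triangleq\inf_{M\ge0}\big\{6M\delta_i+\E[(\pm G_i-M)_+]\big\}.
\end{equation}
\end{definition}

Let $\Phi(h)\triangleq h\log h-h+1$. If $I_i<\infty$, then $I_i=\E_Q[\Phi(dP_i/dQ)]$. We have $\Phi(h)\ge(\sqrt h-1)^2$ because $\log\sqrt h\ge1-1/\sqrt h$, and $\Phi(h)\ge(h-2)_+$ because $\min_h\{\Phi(h)-h+2\}=3-e>0$. Therefore
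\begin{equation}\label{eq:kd}
\kappa_i\le\min\{2,I_i\},\qquad\delta_i\le\min\{1,I_i\}.
\end{equation}

\section{Bounding Generalization Error via $\Gamma$}\label{sec:upper}

We first give three decoupling estimates, and then apply them to the three parts of a multiscale decomposition of $G_i$.

\subsection{Decoupling Estimates for Antisymmetric Functions}

Let $U$ be generated from $W$, conditionally independently of $(S,Z')$. For a fixed $i$, let $\Et$ denote expectation when $Z_i$ is replaced by an independent copy.

\begin{lemma}\label{lem:dec}
Let $g=g(U,Z_i,Z')$ satisfy $|g|\le b$ and $g(u,z,z')=-g(u,z',z)$. Then, for every $s>0$,
\begin{align}
|\E[g]|&\le s\,I(U;Z_i)+s\,\Et[\cosh(g/s)-1],\label{eq:d1}\\
|\E[g]|&\le(b+s)\kappa_i+\Et[g^2]/s,\label{eq:d2}\\
|\E[g]|&\le\Et|g|+b\,\delta_i.\label{eq:d3}
\end{align}
\end{lemma}

\begin{proof}
Under $\Et$, the variable $g$ is symmetric. Hence $\log\Et[e^{\pm g/s}]\le\Et[\cosh(g/s)-1]$, and \eqref{eq:d1} follows from \eqref{eq:dv} and $I(U;Z_i,Z')=I(U;Z_i)$.

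The conditional distribution of $(U,Z')$ given $(W,Z_i)$ is the same under $\E$ and $\Et$. The two joint distributions therefore have densities $p_i$ and $q$ with respect to a common measure, and $\E[g]=\int(p_i-q)g$ since $\Et[g]=0$. Now \eqref{eq:d2} follows from
\[
|(p_i-q)g|=\big|(\sqrt{p_i}-\sqrt q)^2g+2(\sqrt{p_i}-\sqrt q)\sqrt q\,g\big|
\le(b+s)(\sqrt{p_i}-\sqrt q)^2+qg^2/s,
\]
and \eqref{eq:d3} follows from $|p_i-q|\le q+(p_i-2q)_+$.
\end{proof}

\subsection{Multiscale Individual Sample Bound}\label{sec:multi}

The following theorem needs no condition on the CGF, and its right side is finite even when $I_i=\infty$.

\begin{theorem}\label{thm:upper}
For every learning algorithm,
\begin{equation}\label{eq:upper}
\pm\gen(\mu,P_{W|S})\le10\,\Gamma(\kappa_1,\dots,\kappa_n)+\frac1n\sum_{i=1}^nT_i^\pm .
\end{equation}
In particular, the same bound holds with $\Gamma(I_1,\dots,I_n)$ in place of $\Gamma(\kappa_1,\dots,\kappa_n)$.
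\end{theorem}

\begin{proof}
Write $F=F_{\bm\kappa}$. Fix $M_1,\dots,M_n\ge0$, a number $t_0>\max_iM_i$ and an integer $N\ge2$, and let $t_k=2^{-k}t_0$.

\emph{1) The chain.} For $1\le k<N$, let $A_k$ attain the minimum defining $F(t_k)$. Draw $V_k$ from $W$ by the kernel attaining $H_{|A_k|}(t_k)$ in \eqref{eq:rd}. Given $W$, these draws are independent of each other and of $(S,Z')$. With $\rho_k=I(W;V_k)$ and $\bar d_k=\E[d_{t_k}(W,V_k)]$,
\begin{equation}\label{eq:budget}
\rho_k+|A_k|\,\bar d_k+\sum_{i\notin A_k}\kappa_i\le F(t_k).
\end{equation}
Let $V_0$ be a constant, $\rho_0=0$, $\bar d_0=\max_iM_i^2/t_0^2$ and $A_N=\emptyset$.

Fix $i$, and let $k_i$ be the least $k\ge1$ with $i\notin A_k$. Set $x=[G_i]_{M_i}$, $x_0=0$, and $x_k=[\Delta_{V_k}(Z_i,Z')]_{M_i}$ for $1\le k<k_i$. Let $e_k=\min\{1,(x-x_k)^2/t_k^2\}$. Clipping is $1$-Lipschitz, so $\Et[e_k]\le\bar d_k$ for $0\le k<k_i$. We define the residual $r$ by
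\begin{equation}\label{eq:decomp}
x=\sum_{1\le k<k_i}g_k+g_*+r,\qquad
g_k=[x_k-x_{k-1}]_{3t_k},\qquad g_*=[x-x_{k_i-1}]_{t_{k_i-1}} .
\end{equation}
All of these terms are antisymmetric in $(Z_i,Z')$.

\emph{2) The links.} We have $|g_k|\le3t_k\max\{\sqrt{e_{k-1}},\sqrt{e_k}\}$. This is clear when the maximum equals one, and otherwise it follows from the triangle inequality. Moreover, $\cosh(\frac34\sqrt y)-1\le0.3y$ for $y\in[0,1]$. Thus \eqref{eq:d1}, with $U=(V_{k-1},V_k)$ and $s=4t_k$, gives
\begin{equation}\label{eq:link}
|\E[g_k]|\le4t_k\,I(V_{k-1},V_k;Z_i)+0.6\,t_{k-1}\bar d_{k-1}+1.2\,t_k\bar d_k .
\end{equation}
For the last link, $g_*^2=t_{k_i-1}^2e_{k_i-1}$. Using \eqref{eq:d2} with $U=(W,V_{k_i-1})$, $b=t_{k_i-1}$ and $s=2b$, we get
\begin{equation}\label{eq:last}
|\E[g_*]|\le6\,t_{k_i}\kappa_i+0.5\,t_{k_i-1}\bar d_{k_i-1}.
\end{equation}

\emph{3) The residual.} Since $x=[x-x_0]_{t_0}$, telescoping gives $r=\sum_{1\le k<k_i}r_k$, where
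\[
r_k=[\alpha]_{2t}-[\beta]_t-[\alpha-\beta]_{3t},\qquad \alpha=x-x_{k-1},\quad\beta=x-x_k,\quad t=t_k .
\]
If $|\alpha|\le2t$ and $|\beta|\le t$, then $r_k=0$. If $\alpha>2t$ and $|\beta|\le t$, then $2t-\beta\le[\alpha-\beta]_{3t}\le3t$, so $|r_k|\le2t$. If $\beta>t$, then $-3t\le[\alpha-\beta]_{3t}\le[\alpha]_{2t}+t$, so $|r_k|\le4t$. The remaining cases follow by changing signs. Hence $|r_k|\le t_{k-1}e_{k-1}+4t_ke_k$.

We also claim that $|r|\le6M_i$. Let $j$ be the largest index in $\{0,\dots,k_i-1\}$ with $3t_j\ge2M_i$. No clipping occurs in $g_1,\dots,g_j$, so they sum to $x_j$. If $j=k_i-1$, then $|r|\le|x-x_j|\le2M_i$. Otherwise, the remaining links, including $g_*$, contribute at most $\sum_{k>j}3t_k=6t_{j+1}<4M_i$, which proves the claim. By \eqref{eq:d3} with $U=(W,V_1,\dots,V_{N-1})$,
\begin{equation}\label{eq:res}
|\E[r]|\le5\sum_{0\le k<k_i}t_k\bar d_k+6M_i\delta_i .
\end{equation}

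\emph{4) Summing over the samples.} Combining \eqref{eq:decomp}--\eqref{eq:res},
\[
|\E[x]|\le4\sum_{1\le k<k_i}t_kI(V_{k-1},V_k;Z_i)+6.8\sum_{0\le k<k_i}t_k\bar d_k+6t_{k_i}\kappa_i+6M_i\delta_i .
\]
The independence of the samples, data processing, and the conditional independence of the $V_k$ give, in turn,
\[
\sum_iI(V_{k-1},V_k;Z_i)\le I(V_{k-1},V_k;S)\le I(V_{k-1},V_k;W)\le\rho_{k-1}+\rho_k .
\]
After summing over $i$, the coefficient of $\rho_k$ is therefore at most $4t_k+4t_{k+1}=6t_k$. Furthermore, $1\le k<k_i$ implies $i\in A_k$, and $k=k_i$ implies $i\notin A_k$. By \eqref{eq:budget} and $\kappa_i\le2$,
\[
\sum_i\big|\E\big[[G_i]_{M_i}\big]\big|\le6.8\sum_{k=1}^{N-1}t_kF(t_k)+6.8\,n\,t_0\bar d_0+12\,n\,t_N+6\sum_iM_i\delta_i .
\]
Take $t_0=2^{u+l}$ and $N=2l$, where $u\in[0,1]$, and let the integer $l$ tend to infinity. The two middle terms vanish, and the first sum is at most $\sum_{k\in\mathbb Z}2^{u+k}F(2^{u+k})$. The average of this series over $u$ is $\frac1{\log2}\int_0^\infty F(t)\,dt$, and $6.8/\log2<10$.

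Finally, $\pm G_i\le\pm[G_i]_{M_i}+(\pm G_i-M_i)_+$. Optimizing each $M_i$ proves \eqref{eq:upper}, and the last assertion follows from \eqref{eq:kd}.
\end{proof}

The remainder $T_i^\pm$ is present only if the information density exceeds $\log2$ with positive probability. The next proposition bounds it by the quantities that appear in Lemma \ref{lem:ismi}.

\begin{proposition}\label{prop:rem}
\begin{enumerate}
\item If $P_i\le2Q$, then $T_i^\pm=0$.
\item If $\ell$ takes values in $[0,1]$, then $T_i^\pm\le6\delta_i\le6I_i$.
\item If $\ell$ is $R$-sub-Gaussian under $Q$, i.e., Lemma \ref{lem:ismi} applies with $\psi_\pm(\lambda)=R^2\lambda^2/2$ on $[0,\infty)$, and if $0<I_i\le1/6$, then $T_i^\pm\le17R\,I_i\sqrt{\log(1/I_i)}$.
\item Under the assumptions of Lemma \ref{lem:ismi}, $T_i^\pm\le19\,\psi_\mp^{*-1}(I_i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In 1), $\delta_i=0$, and we let $M\to\infty$. In 2), we take $M=1$. Parts 3) and 4) are proved in Appendix \ref{app:rem}.
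\end{proof}

\section{Attaining $\Gamma$ on Every Learning Problem}\label{sec:lower}

In this section, we construct an algorithm whose generalization error is of order $\Gamma$. It is the solution of a convex program, and we bound the dual of that program by analyzing a channel with Cauchy noise.

\subsection{Cauchy Channel Estimates}\label{sec:cauchy}

Let $\xi,\xi_1,\dots,\xi_n$ be independent noise variables with density $c(y)=1/(\pi(1+y^2))$, and let $\varphi(y)\triangleq y^2/(4+y^2)$. The following scalar facts are proved in Appendix \ref{app:cauchy}. The first two play the roles of \cite[Lemma 3.6 and Proposition 4.1]{lz}.

\begin{lemma}\label{lem:scalar}
Let $X$ be a real random variable with finitely many values, independent of $\xi$. Let $X'$ be an independent copy of $X$, and let $Y_s=X+s\xi$ for $s>0$.
\begin{enumerate}
\item Every randomized function $\widehat B\in\{\pm1\}$ of $Y_s$ satisfies
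$\E[2|\xi|\one\{\widehat B\ne\sgn\xi\}]\ge\frac1\pi\E[\varphi((X-X')/s)]$.
\item For $s<s'$, we have $0\le I(X;Y_s)-I(X;Y_{s'})\le\int_s^{s'}\frac2\sigma\,\E[\varphi((X-X')/\sigma)]\,d\sigma$.
\item For every $y$, we have $\int\sqrt{c(u)c(u-y)}\,du\le1-\frac14\min\{1,y^2/9\}$.
\end{enumerate}
\end{lemma}

For a number $s$ and a vector $\bm\theta$, we write $s\vee\bm\theta$ for the vector with entries $\max\{s,\theta_i\}$.

\begin{lemma}\label{lem:area}
Let $\mathcal W$ be finite, $W\sim\nu$, $x,u:\mathcal W\to\mathbb R^n$ and $a:\mathcal W\to\mathbb R$. For $\bm s\in(0,\infty)^n$, let $Y_i=x_i(W)+s_i\xi_i$ and $J(\bm s)=I(W;Y)$. Then $J$ is continuous, is nonincreasing in each coordinate, and tends to zero as $\min_is_i\to\infty$. If $B$ is uniform on $\{\pm1\}^n$, then for all $\tau>0$ and $\bm\theta\in(0,\infty)^n$,
\begin{equation}\label{eq:area}
\tau\,\E\log\sum_w\nu(w)e^{(\langle B,x(w)-u(w)\rangle+a(w))/\tau}-\E[a(W)]
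\ge\frac1{2\pi}\int_0^\infty J(s\vee\bm\theta)\,ds-\tau J(\bm\theta)-\sum_{i=1}^n\frac{\E[u_i(W)^2]}{\pi\theta_i}.
\end{equation}
\end{lemma}

\begin{proof}
The likelihood ratios between hypotheses are bounded, uniformly in the observation and locally uniformly in $\bm s$. The derivative of each log-likelihood in $s_i$ is at most $1/s_i$ in absolute value. By dominated convergence, $J$ is continuously differentiable. The likelihood ratios tend uniformly to one as $\min_is_i\to\infty$, so $J\to0$.

Let $Y_{-i}$ be $Y$ without its $i$-th entry. Let $X_i=x_i(W)$, and let $X_i'$ be a conditionally independent copy of $X_i$ given $Y_{-i}$. In the decomposition $J=I(W;Y_{-i})+I(X_i;Y_i|Y_{-i})$, only the second term depends on $s_i$. Part 2) of Lemma \ref{lem:scalar}, applied conditionally on $Y_{-i}$, gives
\begin{equation}\label{eq:dJ}
0\le-s_i\,\partial_iJ(\bm s)\le2\,\E[\varphi((X_i-X_i')/s_i)].
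\end{equation}

Set $v=x-u$, and consider the random potential
\[
\Psi(\bm s)=\tau\log\sum_w\nu(w)\exp\Big\{\frac1\tau\Big(a(w)+\sum_i\big(|s_i\xi_i|-|Y_i-v_i(w)|\big)\Big)\Big\}.
\]
The $i$-th difference is at most $|x_i(W)-v_i(w)|$ in absolute value, so $\Psi$ is uniformly bounded. This difference is piecewise linear in $s_i$, with derivative $2|\xi_i|\one\{\xi_i(Y_i-v_i(w))<0\}$. Draw $\widehat W$ with probabilities proportional to $\nu(w)\exp\{(a(w)-\|Y-v(w)\|_1)/\tau\}$. Then $\widehat B_i=\sgn(Y_i-v_i(\widehat W))$ is a randomized function of $Y$ alone. Part 1) of Lemma \ref{lem:scalar}, applied conditionally on $Y_{-i}$, and \eqref{eq:dJ} give
\begin{equation}\label{eq:dPsi}
\E[\partial_i\Psi(\bm s)]=\E[2|\xi_i|\one\{\widehat B_i\ne\sgn\xi_i\}]\ge-\frac{s_i}{2\pi}\,\partial_iJ(\bm s).
\end{equation}

We integrate \eqref{eq:dPsi} along the path $s\mapsto s\vee\bm\theta$, on which every moving coordinate equals $s$. Let $j(s)=J(s\vee\bm\theta)$. All integrands are nonnegative and $j(\infty)=0$, so Tonelli's theorem yields
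\begin{equation}\label{eq:path}
\lim_{s\to\infty}\E[\Psi(s\vee\bm\theta)]-\E[\Psi(\bm\theta)]\ge\frac1{2\pi}\int_0^\infty-s\,j'(s)\,ds=\frac1{2\pi}\int_0^\infty j(s)\,ds .
\end{equation}
Let $B_i=\sgn\xi_i$. For large $s$, the $i$-th difference in $\Psi$ equals $B_i(v_i(w)-x_i(W))$. Since $\E\langle B,x(W)\rangle=0$, the limit in \eqref{eq:path} is the first term of \eqref{eq:area}.

It remains to bound $\E[\Psi(\bm\theta)]$ from below. Take $\bm s=\bm\theta$, and let $W^\circ$ be a conditionally independent copy of $W$ given $Y$. Applying \eqref{eq:dv} with the posterior distribution of $W$,
\[
\E[\Psi(\bm\theta)]\ge\E[a(W)]-\tau J(\bm\theta)+\sum_i\E\big[|Y_i-x_i(W)|-|Y_i-v_i(W^\circ)|\big].
\]
The bounded variable $|Y_i-x_i(W)|-|Y_i-x_i(W^\circ)|$ has mean zero, because $W$ and $W^\circ$ are exchangeable given $Y$. Since $(W^\circ,Y)$ is distributed as $(W,Y)$, the $i$-th summand equals $-\E[f_i(u_i(W))]$, where $f_i(y)=\E[|\theta_i\xi+y|-|\theta_i\xi|]$. Finally, $f_i(0)=0$ and $f_i'(y)=\frac2\pi\arctan(y/\theta_i)$, so $f_i(y)\le y^2/(\pi\theta_i)$.
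\end{proof}

\subsection{Worst-Case Learning Algorithm}

\begin{theorem}\label{thm:lower}
Let $\mu$ and $\nu$ be arbitrary, let $\ell$ be integrable under $Q=\nu\otimes\mu$, and let $\bm\eps\in[0,\infty)^n$. There is a learning algorithm with output distribution $\nu$ such that
\begin{equation}\label{eq:cons}
I(W;Z_i)\le\eps_i\quad\text{and}\quad P_i\le2Q\quad\text{for all }i,\qquad I(W;S)\le\sum_{i=1}^n\eps_i,
\end{equation}
and $\gen(\mu,P_{W|S})\ge\Gamma(\bm\eps)/151$. The same statement holds for $-\gen(\mu,P_{W|S})$.
\end{theorem}

\begin{proof}
The last claim follows by negating $\ell$. If $\Gamma(\bm\eps)=0$, we take $W$ independent of $S$. We may therefore assume that $\Gamma(\bm\eps)>0$, which implies $\eps_\Sigma\triangleq\sum_i\eps_i>0$. In the first four steps, $\mathcal W$ and $\mathcal Z$ are finite, and $\nu$ and $\mu$ have full support.

\emph{1) A convex program.} We use the supersample construction of \cite{sz}. Let $\widetilde Z=(Z_i^+,Z_i^-)_{i\le n}\sim\mu^{\otimes2n}$, let $B$ be independent and uniform on $\{\pm1\}^n$, and set $Z_i=Z_i^{B_i}$. Then $S\sim\mu^{\otimes n}$, so every kernel $K$ from $(B,\widetilde Z)$ to $W$ defines a learning algorithm. Let $x_i(w,\widetilde Z)=\Delta_w(Z_i^+,Z_i^-)$ and $m_i=\E[B_i|W,\widetilde Z]$. Let $\mathsf{val}$ be the maximum of $\E\langle B,x(W,\widetilde Z)\rangle$ over the kernels satisfying
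\begin{equation}\label{eq:feas}
(W,\widetilde Z)\sim\nu\otimes\mu^{\otimes2n},\qquad\E[m_i^2]\le\eps_i\ \text{ for all }i,\qquad I(W;B,\widetilde Z)\le\eps_\Sigma .
\end{equation}

Such a kernel satisfies \eqref{eq:cons}. Indeed, $I(W;S)\le I(W;B,\widetilde Z)$. Since $W$ is independent of $\widetilde Z$ and relative entropy is at most the $\chi^2$-divergence, $I(W;Z_i)\le I(W;B_i|\widetilde Z)\le\E[m_i^2]$. Also, $P_i\le P_{W,Z_i^+}+P_{W,Z_i^-}=2Q$. Moreover,
\[
\ell(W,Z_i)=\tfrac12\big(\ell(W,Z_i^+)+\ell(W,Z_i^-)\big)-\tfrac12B_i\,x_i(W,\widetilde Z),
\]
so an optimal kernel has generalization error $\mathsf{val}/(2n)$. We will show that $\mathsf{val}\ge n\Gamma(\bm\eps)/(24\pi)$.

\emph{2) Duality.} Let $\E_0$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm under $\nu\otimes\mu^{\otimes2n}$. For $\tau>0$ and real functions $a,u_1,\dots,u_n$ of $(W,\widetilde Z)$, let
\[
\mathcal L=\E[\langle B,x-u\rangle+a]-\E_0[a]+\sum_i\sqrt{\eps_i}\,\|u_i\|+\tau\big(\eps_\Sigma-\E[D(K(\cdot|B,\widetilde Z)\|\nu)]\big).
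\]
The infima over $a$, $u$ and $\tau$ enforce the three constraints in \eqref{eq:feas}, in that order. Thus $\inf_{a,u,\tau}\mathcal L$ equals $\E\langle B,x\rangle$ for feasible $K$, and $-\infty$ otherwise. The function $\mathcal L$ is continuous, concave in $K$, and convex in $(a,u,\tau)$, and $K$ ranges over a compact convex set. By the minimax theorem \cite{sion}, $\mathsf{val}=\inf_{a,u,\tau}\max_K\mathcal L$. By \eqref{eq:dv},
\begin{equation}\label{eq:dual}
\max_K\mathcal L=\tau\,\E\log\sum_w\nu(w)e^{(\langle B,(x-u)(w,\widetilde Z)\rangle+a(w,\widetilde Z))/\tau}-\E_0[a]+\sum_i\sqrt{\eps_i}\,\|u_i\|+\tau\eps_\Sigma .
\end{equation}

\emph{3) A lower bound on the dual.} Fix $a,u,\tau$ and $\bm\theta\in(0,\infty)^n$. Let $W$, $\widetilde Z$ and the noise variables be independent, and define
\[
Y_i=x_i(W,\widetilde Z)+\max\{s,\theta_i\}\,\xi_i,\qquad j(s)=I(W;Y|\widetilde Z)=I(W;Y,\widetilde Z).
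\]
By Lemma \ref{lem:area}, $j$ is continuous and decreases to zero. Let $s_0$ be the least $s\ge0$ with $j(s)\le\eps_\Sigma$. Then $j(\max\{s,s_0\})=\min\{\eps_\Sigma,j(s)\}$. We apply \eqref{eq:area} for each value of $\widetilde Z$, with $s_0\vee\bm\theta$ in place of $\bm\theta$, and average. The term $\tau\eps_\Sigma$ in \eqref{eq:dual} absorbs $-\tau j(s_0)$, and we obtain
\begin{equation}\label{eq:dual2}
\max_K\mathcal L\ge\frac1{2\pi}\int_0^\infty\min\{\eps_\Sigma,j(s)\}\,ds+\sum_i\Big(\sqrt{\eps_i}\,\|u_i\|-\frac{\|u_i\|^2}{\pi\theta_i}\Big).
\end{equation}

\emph{4) Comparison with $\Gamma$.} Fix $s>0$ and let $A=\{i:\theta_i\le s\}$. Given $W=w$, the observation $O=(Z_i^+,Z_i^-,Y_i)_{i\in A}$ consists of $|A|$ i.i.d.\ triples. Let $f_w$ be its density. By part 3) of Lemma \ref{lem:scalar},
\[
\int\sqrt{f_wf_{w'}}\le\big(1-\tfrac14d_{3s}(w,w')\big)^{|A|}\le e^{-|A|d_{3s}(w,w')/4}.
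\]
We now use the lower bound of \cite{ho}, which is proved as follows. Apply \eqref{eq:dv} conditionally on $O$ to the function $w\mapsto\frac12\log f_w(O)$, and then use Jensen's inequality over $O$ given $W$. This gives
\[
j(s)\ge I(W;O)\ge-\E\log\sum_{w'}\nu(w')\sqrt{\frac{f_{w'}(O)}{f_W(O)}}
\ge-\E\log\sum_{w'}\nu(w')\int\sqrt{f_Wf_{w'}}\ge\frac14H_{|A|}(3s),
\]
where the last step uses the concavity of $y\mapsto y^{1/4}$. Comparing with the sets $A$ and $\emptyset$ in \eqref{eq:gamma}, we get $F_{\bm\eps}(3s)\le4\min\{\eps_\Sigma,j(s)\}+\sum_{i:\theta_i>s}\eps_i$. Hence
\[
n\Gamma(\bm\eps)=3\int_0^\infty F_{\bm\eps}(3s)\,ds\le12\int_0^\infty\min\{\eps_\Sigma,j(s)\}\,ds+3\sum_i\theta_i\eps_i .
\]
Substituting into \eqref{eq:dual2},
\[
\max_K\mathcal L\ge\frac{n\Gamma(\bm\eps)}{24\pi}+\sum_i\Big(\sqrt{\eps_i}\,\|u_i\|-\frac{\|u_i\|^2}{\pi\theta_i}-\frac{\theta_i\eps_i}{8\pi}\Big).
\]
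The supremum of the $i$-th summand over $\theta_i>0$ is $(1-\frac1{\sqrt2\pi})\sqrt{\eps_i}\|u_i\|\ge0$. Thus $\mathsf{val}\ge n\Gamma(\bm\eps)/(24\pi)$, which proves the theorem for finite spaces with the constant $48\pi$.

\emph{5) General spaces.} Choose losses $\ell_k\to\ell$ in $L^1(Q)$, each constant on the cells of a product of finite partitions of $\mathcal W$ and $\mathcal Z$. Discard null cells, and run the algorithm constructed above for $\ell_k$ on the cells containing the samples. Then draw $W$ from $\nu$ conditioned on the output cell. This algorithm has output distribution $\nu$ and satisfies \eqref{eq:cons}. Since $|dP_i/dQ-1|\le1$, its generalization error for $\ell$ is at least $\Gamma_k/(48\pi)-\E_Q|\ell-\ell_k|$, where $\Gamma_k$ is the value of $\Gamma(\bm\eps)$ for $\ell_k$.

For fixed $t$, the map $y\mapsto\min\{1,y^2/t^2\}$ is Lipschitz, so the distortions of $\ell_k$ converge to $d_t$ in $L^1(\nu\otimes\nu)$. The inner integral in \eqref{eq:H} lies in $[e^{-m},1]$, so the entropies converge as well. Fatou's lemma gives $\liminf_k\Gamma_k\ge\Gamma(\bm\eps)$. Since $48\pi<151$, a sufficiently large $k$ completes the proof.
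\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower}, with part 2) of Proposition \ref{prop:rem}, prove \eqref{eq:headline}. With part 1), they show that for \emph{any integrable loss} the supremum of the generalization error over algorithms with output distribution $\nu$, $I_i\le\eps_i$ and $P_i\le2Q$ lies between $\Gamma(\bm\eps)/151$ and $10\,\Gamma(\bm\eps)$. They also yield a general comparison with the ISMI bound.

\begin{proposition}\label{prop:comp}
Under the assumptions of Lemma \ref{lem:ismi}, and for either sign, the right side of \eqref{eq:upper} is at most a universal constant times the right side of \eqref{eq:ismi}.
\end{proposition}

\begin{proof}
The algorithm of Theorem \ref{thm:lower} with $\eps_i=\kappa_i$ has the same output distribution as the given one, so Lemma \ref{lem:ismi} applies to it with the same $\psi_\pm$. Hence $\Gamma(\bm\kappa)\le\frac{151}n\sum_i\psi_\mp^{*-1}(I_i)$. Part 4) of Proposition \ref{prop:rem} bounds the remainder.
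\end{proof}

\begin{remark}
The constants are not optimized, and \eqref{eq:ismi} can be numerically smaller than \eqref{eq:upper}. Since the generalization error is linear in the loss, one may write $\ell=\ell_0+\ell_1$ and apply Lemma \ref{lem:ismi} to $\ell_0$ and Theorem \ref{thm:upper} to $\ell_1$. The best such split is never worse than either bound.
\end{remark}

\begin{remark}
By Theorem \ref{thm:lower}, every valid bound that uses only $(\ell,\mu,\nu)$ and the constraints \eqref{eq:cons} is at least $\Gamma(\bm\eps)/151$. This covers the bounds of \cite{xu,bzv,liu1}, evaluated at these budgets, as well as Rademacher complexity bounds. It does not cover bounds that use further features of $P_{W,S}$, such as those in \cite{icimi,wm,ztl}, which may be smaller for a particular algorithm.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Classification with Long-Tailed Features}\label{sec:class}

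Let $n\ge2$ and $Z=(X,Y)$. The feature $X\in\{1,\dots,n\}$ has probabilities $\mu_j\propto j^{-3/2}$, so that $j^{-3/2}/3\le\mu_j\le j^{-3/2}$, and the label $Y$ is an independent uniform sign. Let $\nu$ be uniform on $\mathcal W=\{\pm1\}^n$, and let $\ell(w,Z)=\one\{w_X\ne Y\}$. We show that, for every integer $1\le k\le n^{2/3}$,
\begin{equation}\label{eq:zipf}
\frac{k^{1/4}}{9\sqrt n}\le\gen^*\Big(\frac kn,\dots,\frac kn\Big)\le\frac{136\,k^{1/4}}{\sqrt n}.
\end{equation}

For the upper bound, let $V$ keep the coordinates of $W$ with index at most $m$ and resample the others. Then $\E[d_t(W,V)]\le t^{-2}\sum_{j>m}\mu_j\le3t^{-2}(m+1)^{-1/2}$. With $m=\lfloor(n/t^2)^{2/3}\rfloor$, \eqref{eq:rd} gives $H_n(t)\le4(n/t^2)^{2/3}$. Splitting the integral \eqref{eq:equal} at $t=\sqrt n\,k^{-3/4}$ yields $\Gamma\le13k^{1/4}/\sqrt n$. Since $k/n\le k^{1/4}/\sqrt n$, the upper bound follows from \eqref{eq:headline}.

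For the lower bound, let $C_j=\sum_iY_i\one\{X_i=j\}$. Consider the majority vote $W_j=\sgn C_j$ for $j\le k$, with ties and all other coordinates decided by fair coins. Its output is uniform, and $I_i\le I(W;S)/n\le k/n$ by symmetry among the samples. For $j\le k$, we have $\E[C_j^2]=n\mu_j\ge1/3$ and $\E[C_j^4]\le n\mu_j+3(n\mu_j)^2\le6(n\mu_j)^2$. H\"older's inequality gives $\E|C_j|\ge\sqrt{n\mu_j/6}$, and so
\[
\gen(\mu,P_{W|S})=\frac1{2n}\sum_{j\le k}\E|C_j|\ge\frac{k^{1/4}}{9\sqrt n}.
\]

We next evaluate three earlier bounds for this algorithm. Since $\E[Y_iW_j|X_i=j]=\E|C_j|/(n\mu_j)$ for $j\le k$, data processing and Pinsker's inequality give $I_i\ge\frac12\sum_{j\le k}\mu_j/(6n\mu_j)=k/(12n)$. Hence $I(W;S)\ge k/12$.
\begin{enumerate}
\item \emph{The ISMI bound.} For $\eps\le1$, couple $W$ with a single sample by setting $Y=W_X$ with probability $(1+\sqrt\eps)/2$. The mutual information is at most $\eps$, and the expected loss drops by $\sqrt\eps/2$. Every decoupling estimate that is valid for all couplings of $\nu$ and $\mu$ with information at most $\eps$ is therefore at least $\sqrt\eps/2$. In particular, the upper bound on $\gen$ in \eqref{eq:ismi} is $\Omega(\sqrt{k/n})$ for every admissible $\psi_-$.

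\item \emph{Uniform convergence.} Taking $k=\lfloor n^{2/3}\rfloor$ in \eqref{eq:zipf} shows that $\E\sup_w\{L_\mu(w)-L_S(w)\}=\Omega(n^{-1/3})$.

\item \emph{The rate-distortion bound.} Up to a constant, the bound of \cite[Theorem 2]{liu1} is here $\int_0^{\sigma_{\rm m}}\sqrt{\min\{i(\sigma),I(W;S)\}}\,d\sigma$. In this expression, $\mathsf d(w,w')$ is the sub-Gaussian parameter of $L_S(w)-L_S(w')$, $\sigma_{\rm m}^2=\min_w\E[\mathsf d^2(W,w)]$, and $i(\sigma)$ is the least $I(W;V)$ over couplings of $\nu$ with itself satisfying $\E[\mathsf d^2(W,V)]\le\sigma^2$. For $w\ne w'$, the centered variable $\ell(w,Z)-\ell(w',Z)$ equals one with probability at least $n^{-3/2}/6$. The Chernoff bound then forces $\mathsf d(w,w')\ge\mathsf d_0\triangleq(2n\log(6n^{3/2}))^{-1/2}$. Thus $\sigma_{\rm m}\ge\mathsf d_0/2$, and for $\sigma\le\mathsf d_0/2$ Fano's inequality gives $i(\sigma)\ge(\frac34n-1)\log2\ge k/12$. The bound is therefore $\Omega(\sqrt{k/(n\log n)})$.
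\end{enumerate}
For $k=\lfloor n^{1/3}\rfloor$, all three bounds are $\Omega(n^{-1/3}/\sqrt{\log n})$, while Theorem \ref{thm:upper} gives the true order $n^{-5/12}$.

\subsection{Gaussian Mean Estimation}

Let $Z\sim\mathcal N(z_0,\sigma^2I_d)$ with $n\ge\max\{d,2\}$, let $\ell(w,z)=\|w-z\|_2^2$, and let $W$ be the sample mean. It is shown in \cite[Section IV-A]{bzv} that the generalization error is $2\sigma^2d/n$ and that $I_i=\frac d2\log\frac n{n-1}\le d/n$, while the ISMI bound decays only as $n^{-1/2}$.

We subtract $\|z-z_0\|_2^2$ from the loss, which does not change the generalization error. Then $G_i=2\langle W-z_0,Z_i-Z'\rangle$ and $\Theta=2\langle W-W',Z-Z'\rangle$, so
\[
\E[G_i^2]=4\sigma^4\Big(\frac{2d}n+\frac{d+d^2}{n^2}\Big)\le\frac{16\sigma^4d}n=\E[\Theta^2].
\]
By \eqref{eq:simple}, $\Gamma\le8\sigma^2d/n$. Since $(y-M)_+\le y^2/(4M)$, we also have $T_i^+\le\sqrt{6\delta_i\E[G_i^2]}\le10\sigma^2d/n$. Theorem \ref{thm:upper} gives the bound $90\sigma^2d/n$. It thus recovers the rate $1/n$, known for this example from \cite{ztl,wu}, using second moments alone.

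\subsection{Memorization and the Additive Term}

The last term of \eqref{eq:headline} cannot be replaced by one of smaller order, whatever constant $C\ge1$ multiplies $\Gamma$. To see this, let $L\ge32C$ be an integer and $p=32C/L$. Let $\mu$ be uniform on a set of $nL$ points, let $\mathcal W$ be the family of its $n$-element subsets, and let $\ell(w,z)=\one\{z\notin w\}$. With probability $p$, the algorithm outputs a uniformly chosen subset that contains all the samples. Otherwise, it outputs a uniformly chosen subset.

By symmetry, $\nu$ is uniform and $dP_i/dQ=1-p+pL\one\{z\in w\}$. The generalization error is $p(1-1/L)\ge p/2$, and $I_i\le(p+1/L)\log(1+pL)\le2p\log(1+32C)$. For all budgets, \eqref{eq:simple} gives $\Gamma\le8/L$. Consequently,
\[
\gen(\mu,P_{W|S})-C\,\Gamma(I_1,\dots,I_n)\ge\frac p4\ge\frac{I_i}{8\log(1+32C)},
\]
and $I_i\to0$ as $L\to\infty$.

\section{Conclusions}

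We strengthened the ISMI bound by choosing, at each scale, which samples are charged their own information and which share an entropy term. The resulting integral is attained up to a universal constant for every integrable loss, data distribution, output distribution and list of individual budgets. For bounded and sub-Gaussian losses, no bound built from the same ingredients can improve on ours by more than constant factors and an additive term that is linear, or nearly linear, in the information. The sharp constants remain open, as does the order of $\gen^*$ on problems where the additive term dominates.

\appendices

\section{Section \ref{sec:multi} Details}\label{app:rem}

We prove parts 3) and 4) of Proposition \ref{prop:rem} for $T_i^+$. The claims for $T_i^-$ follow by negating $\ell$. We may assume that $\delta_i>0$ and $I_i<\infty$. Let $h=dP_i/dQ$ and $f=\ell-\E_Q\ell$.

Let $M$ be the least nonnegative number with $\mathbb P(G_i>M)\le6\delta_i$, and let $\omega=\one\{G_i>M\}+\gamma\one\{G_i=M\}$. We take $\gamma=0$ if $M=0$, and otherwise choose $\gamma\in[0,1]$ so that $\E[\omega]=6\delta_i$. In both cases, $\E[G_i\omega]=6M\delta_i+\E[(G_i-M)_+]$ and $\alpha\triangleq\E[\omega]\le\min\{1,6I_i\}$. Let $\omega_1=\E[\omega|W,Z']$ and $\omega_2=\E[\omega|W,Z_i]$, viewed as functions from $\mathcal W\times\mathcal Z$ to $[0,1]$. Then
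\begin{equation}\label{eq:T}
T_i^+\le\E_Q[f\omega_1]-\E_Q[f\omega_2h],\qquad\E_Q[\omega_1]=\E_Q[\omega_2h]=\alpha .
\end{equation}
There is nothing to prove if $\alpha=0$.

\subsection{Sub-Gaussian Losses}

Since $\omega_2h\log h\le\Phi(h)+\omega_2h$, the densities $\omega_1/\alpha$ and $\omega_2h/\alpha$ both have relative entropy at most $I_i/\alpha+\log(e/\alpha)$ with respect to $Q$. By \eqref{eq:dv} and \eqref{eq:T},
\[
T_i^+\le2R\sqrt{2\alpha I_i+2\alpha^2\log(e/\alpha)} .
\]
The right side increases in $\alpha\in(0,1]$. At $\alpha=6I_i$, it is at most $2RI_i\sqrt{72\log(1/I_i)}$, because $6\log6>7$. This proves part 3).

\subsection{General CGF Bounds}

By \eqref{eq:dv}, every probability density $g$ with respect to $Q$ satisfies $-\E_Q[fg]\le\psi_-^{*-1}(\E_Q[\Phi(g)])$. We apply this to $g_1=1+\alpha-\omega_1$ and $g_2=1-\alpha+\omega_2h$, for which $-\E_Q[fg_1]-\E_Q[fg_2]$ is the bound in \eqref{eq:T}.

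Since $\Phi(y)\le(y-1)^2$, we have $\E_Q[\Phi(g_1)]\le\alpha$. Distinguishing the cases $g_2\le1$ and $g_2>1$, and then using convexity and $\Phi'=\log$, we get
\[
\Phi(g_2)\le\alpha^2+\Phi(1+\omega_2h)\le\alpha^2+\omega_2\Phi(1+h)\le\alpha^2+\Phi(h)+\omega_2h .
\]
Hence $\E_Q[\Phi(g_2)]\le I_i+2\alpha$, and $T_i^+\le\psi_-^{*-1}(6I_i)+\psi_-^{*-1}(13I_i)$. Part 4) follows, since $\psi_-^{*-1}(\beta y)\le\beta\psi_-^{*-1}(y)$ for $\beta\ge1$.

\section{Section \ref{sec:cauchy} Details}\label{app:cauchy}

We prove the three parts of Lemma \ref{lem:scalar} in order.

\subsection{Guessing the Sign of the Noise}

Let $\rho(x)=\E[2|\xi|\one\{\widehat B\ne\sgn\xi\}|X=x]$. Since $\E[\rho(X)]=\frac12\E[\rho(X)+\rho(X')]$, it suffices to show that $\rho(x)+\rho(x')\ge\frac2\pi\varphi(y)$ whenever $y=(x'-x)/s>0$.

For $0<u<y$, the observation $x+su$ corresponds to the noise value $u>0$ under $x$, and to $u-y<0$ under $x'$. Any guess is wrong in one of the two cases. With $g(u)=u/(1+u^2)$, it follows that
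\[
\rho(x)+\rho(x')\ge\frac2\pi\Lambda(y),\qquad\Lambda(y)\triangleq2\int_0^{y/2}\min\{g(u),g(y-u)\}\,du .
\]
For $0<u<u'$, we have $g(u)\le g(u')$ if and only if $uu'\le1$. If $y\le2$, the minimum is always $g(u)$, and
\[
\Lambda(y)=\log(1+y^2/4)=-\log(1-\varphi(y))\ge\varphi(y).
\]
If $y>2$, the minimum switches at the point $u_0<1$ with $u_0+1/u_0=y$, and
\[
\Lambda(y)=\log\frac{(1+u_0^2)(1+u_0^{-2})}{1+y^2/4}=\log(4\varphi(y)).
\]
In this case $\varphi(y)\in(\frac12,1)$. On this interval $\log(4\varphi)-\varphi$ is increasing, and it is positive at $\varphi=\frac12$. Thus $\Lambda(y)\ge\varphi(y)$ again.

\subsection{Decay of the Mutual Information}

Let $\mathsf L(s)=D(P_X\otimes P_{Y_s}\|P_{X,Y_s})$ be the lautum information \cite{pv}. The relative entropy between Cauchy distributions with scale $s$ and locations $x,x'$ is $\log(1+(x-x')^2/(4s^2))$ \cite{cn}. In the sum of $I(X;Y_s)$ and $\mathsf L(s)$, the terms containing the marginal density of $Y_s$ cancel, which leaves
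\[
I(X;Y_s)+\mathsf L(s)=\sum_{x,x'}P_X(x)P_X(x')\,D(P_{Y_s|X=x}\|P_{Y_s|X=x'})=\E\log\Big(1+\frac{(X-X')^2}{4s^2}\Big).
\]
Adding independent Cauchy noise of scale $s'-s$ turns the channel at $s$ into the channel at $s'$. By data processing, both terms on the left are nonincreasing in $s$. The decrease of $I(X;Y_s)$ is therefore at most that of the right side, whose derivative is $-\frac2s\E[\varphi((X-X')/s)]$.

\subsection{Hellinger Affinity}

Let $b=\sqrt{1+y^2/4}$. We center the integral at $y/2$, substitute $v=(u-b^2/u)/2$, and apply the Cauchy--Schwarz inequality:
\[
\int\sqrt{c(u)c(u-y)}\,du=\frac2\pi\int_0^\infty\frac{du}{\sqrt{(u^2-b^2)^2+4u^2}}
=\frac1\pi\int_{-\infty}^\infty\frac{dv}{\sqrt{(v^2+1)(v^2+b^2)}}\le\Big(1+\frac{y^2}4\Big)^{-1/4}.
\]
As a function of $y^2$, the right side is convex and decreasing. It equals one at $y^2=0$ and is less than $3/4$ at $y^2=9$. It is therefore at most $1-\frac14\min\{1,y^2/9\}$.

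\end{document}
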